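# A Short Proof of the Generalization Bound for Spectral Learning via Hankel Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted automaton can be learned from labeled strings by completing a Hankel matrix and then applying the spectral method. Balle and Mohri proved a generalization bound of order $m^{-1/3}\ln m$ for this algorithm by analyzing the stability of both stages. We give a one-page proof of their theorem whose only outside tool is McDiarmid's inequality. The main observation is that their assumption on string lengths already forces uniform convergence, at rate $m^{-1/2}$, over *all* functions with values in the range of the labels. No analysis of automata or singular vectors is therefore needed. A short additional argument shows that, for this algorithm, the assumption on lengths can be dropped.

## 1 Introduction

Weighted automata are a standard model for real-valued functions of strings, with uses in language, speech and biological sequence analysis. Spectral algorithms [9, 1] learn such an automaton when it computes the distribution that generates the data. Balle and Mohri [2] extended them to agnostic regression with the algorithm HMC+SM, which first fills in a Hankel matrix by convex optimization. Their main theorem bounds the difference between its expected and empirical losses. This paper gives a simpler proof of that theorem.

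The original proof uses algorithmic stability [6]. It follows a change in one example through the completed matrix, its singular vectors, a pseudo-inverse, and a product of transition matrices. These estimates hold only on a set of good samples. The proof must therefore also show that a singular value and a spectral gap concentrate, and it needs Kutin's extension of McDiarmid's inequality [10]. Balle and Mohri later gave algorithm-independent bounds [3, 4] through the Rademacher complexity of automata with bounded weights, bounded function norm, or bounded Hankel norm. That route needs a complexity estimate for the chosen class, a contraction inequality, and control of the corresponding norm of the hypothesis.

We avoid both routes by counting strings. An alphabet of size $k$ has $k^t$ strings of length $t$, and the hypothesis of [2] gives them total probability at most $\exp(-ct^{1+\eta})$. Hence the square roots of the string probabilities have a finite sum. A string of probability $q$ contributes $O(\sqrt{q/m})$ to the expected generalization gap, even if the prediction on it is chosen adversarially after seeing the sample. Adding these contributions gives the bound.

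The probabilistic idea is classical. Summability of the square roots is the condition in the Borisov–Durst–Dudley theorem on empirical processes over countable sets (see [8]), and van der Vaart [13] treats classes of functions by a similar partition of the domain. The closest argument is that of Berend and Kontorovich [5, Lemma 8 and Theorem 3], who bound the $\ell_1$ error of an empirical distribution by a variance estimate followed by McDiarmid's inequality; see also [7]. Our Lemma 2 is their argument with real labels added, and we prove it in full. Our contribution is the observation that it settles the theorem of [2]. To remove the assumption on lengths, we use the examples ignored by the algorithm as a test set, an idea familiar from sample compression [11].

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 states the bounds and the three lemmas behind them. The proof of the main theorem is Appendix B.

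## 2 Preliminaries

We write $\|\mathbf M\|_F$, $\mathbf M^+$ and $\sigma_n(\mathbf M)$ for the Frobenius norm, the pseudo-inverse and the $n$th largest singular value of a matrix. Singular values beyond the rank are zero. For a real number $a$, let $a_+=\max\{a,0\}$.

### 2.1 Strings and Hankel Matrices

Let $\Sigma$ be an alphabet of size $k\ge1$, with empty string $\epsilon$. A *basis* is a pair $(\mathcal P,\mathcal S)$ of finite sets of strings, both containing $\epsilon$, such that $\mathcal P=\mathcal P'(\{\epsilon\}\cup\Sigma)$ for some set $\mathcal P'$. The set of concatenations $uv$ with $u\in\mathcal P$ and $v\in\mathcal S$ is written $\mathcal{PS}$. A function $h\colon\mathcal{PS}\to\mathbb R$ has *Hankel matrix* $\mathbf H\in\mathbb R^{\mathcal P\times\mathcal S}$, where $\mathbf H(u,v)=h(uv)$.

### 2.2 Weighted Automata

A weighted automaton $A$ with $n$ states consists of vectors $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^n$ and matrices $\mathbf A_a\in\mathbb R^{n\times n}$ for $a\in\Sigma$. It computes $f_A(a_1\cdots a_t)=\boldsymbol\alpha^\top\mathbf A_{a_1}\cdots\mathbf A_{a_t}\boldsymbol\beta$.

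## 3 The HMC+SM Algorithm

Fix a basis, a number of states $n$, and $\tau>0$. The algorithm of [2] receives a sample $Z$ of $m$ independent examples $z_i=(x_i,y_i)$ from a distribution $\mathcal D$ on $\Sigma^*\times\mathbb R$.

### 3.1 Hankel Matrix Completion

Let $\tilde Z$ consist of the $\tilde m$ examples with $x_i\in\mathcal{PS}$. The first stage returns the Hankel matrix $\mathbf H_Z$ of the minimizer $h_Z$ of

$$F_Z(h)=\tau\|\mathbf H\|_F^2+\frac1{\tilde m}\sum_{(x,y)\in\tilde Z}|h(x)-y| .$$

The second term is read as zero when $\tilde m=0$. Other Schatten norms and convex losses give the family $\mathrm{HMC}_{p,\ell}+\mathrm{SM}$. The theorem of [2] concerns the choice displayed here.

### 3.2 Spectral Method

For $a\in\{\epsilon\}\cup\Sigma$, define $\mathbf H_a\in\mathbb R^{\mathcal P'\times\mathcal S}$ by $\mathbf H_a(u,v)=\mathbf H_Z(ua,v)$. Let $\mathbf V$ hold the top $n$ right singular vectors of $\mathbf H_\epsilon$, with ties broken by a fixed measurable rule. The output $A_Z$ is given by

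$$\boldsymbol\alpha^\top=\mathbf H_\epsilon(\epsilon,\cdot)\mathbf V,\qquad \boldsymbol\beta=(\mathbf H_\epsilon\mathbf V)^+\mathbf H_\epsilon(\cdot,\epsilon),\qquad \mathbf A_a=(\mathbf H_\epsilon\mathbf V)^+\mathbf H_a\mathbf V .$$

These formulas play no part in the proofs of our theorems.

## 4 Generalization Bound

Let $\mathcal D_\Sigma$ be the marginal of $\mathcal D$ on strings. The hypotheses of [2] are the following.

**Assumption 1** *For some $\nu>0$, the labels lie in $[-\nu,\nu]$ almost surely.*

**Assumption 2** *For some $c,\eta>0$ and every $t\ge0$, we have $\mathbb P_{x\sim\mathcal D_\Sigma}[|x|\ge t]\le\exp(-ct^{1+\eta})$.*

Let $\mathcal F$ be the set of all functions from $\Sigma^*$ to $[-\nu,\nu]$. The learned predictor is $f_Z=t_\nu\circ f_{A_Z}\in\mathcal F$, where $t_\nu$ clips its argument to $[-\nu,\nu]$. The expected and empirical losses of $f$ are

$$R(f)=\mathbb E_{(x,y)\sim\mathcal D}|f(x)-y|,\qquad \widehat R_Z(f)=\frac1m\sum_{i=1}^m|f(x_i)-y_i| .$$

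The bound involves the parameters

$$\pi=\mathcal D_\Sigma(\mathcal{PS}),\qquad \sigma=\mathbb E_Z[\sigma_n(\mathbf H_\epsilon)],\qquad \rho=\mathbb E_Z[\sigma_n(\mathbf H_\epsilon)^2-\sigma_{n+1}(\mathbf H_\epsilon)^2].$$

We abbreviate

$$\Gamma=\frac{\nu^4|\mathcal P|^2|\mathcal S|^{3/2}}{\tau\sigma^3\rho\pi},\qquad K=\sum_{t\ge0}k^{t/2}\exp(-ct^{1+\eta}/2).$$

Bounds involving $\Gamma$ are vacuous when its denominator vanishes, so in proving them we take it to be positive.

**Theorem 1 ([2, Theorem 2], with explicit constants)** *Let $\mathcal D$ satisfy Assumptions 1 and 2, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$R(f_Z)\le\widehat R_Z(f_Z)+O\left(\frac{\nu^4|\mathcal P|^2|\mathcal S|^{3/2}}{\tau\sigma^3\rho\pi}\,\frac{\ln m}{m^{1/3}}\sqrt{\ln\frac1\delta}\right).$$

*More precisely, the last term can be replaced by $\sqrt2\,\Gamma m^{-1/3}\sqrt{\ln(1/\delta)}$ whenever $m\ge\nu^6\big(1+K/\sqrt{\ln(1/\delta)}\big)^6$.*

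The bound in [2] is likewise proved for $m$ above a threshold that depends on the parameters and on $\delta$; see Lemmas 21 and 22 and the final proof there. Appendix D compares the thresholds and shows that one is necessary.

The proof has three steps. The first bounds the part of the generalization gap that comes from a set of strings $W\subseteq\Sigma^*$. Define

$$G_W(f)=\mathbb E\big[\mathbf 1_{x\in W}|f(x)-y|\big]-\frac1m\sum_{i=1}^m\mathbf 1_{x_i\in W}|f(x_i)-y_i|,\qquad \Lambda(W)=\sum_{x\in W}\sqrt{\mathcal D_\Sigma(x)} .$$

In particular, $G_{\Sigma^*}(f)=R(f)-\widehat R_Z(f)$.

**Lemma 2** *Under Assumption 1, fix $W\subseteq\Sigma^*$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}G_W(f)\le\nu\sqrt{\frac2m}\left(\Lambda(W)+\sqrt{\ln\frac1\delta}\right).$$

The second step shows that we may take $W$ to be the set of all strings.

**Lemma 3** *Under Assumption 2, $\Lambda(\Sigma^*)\le K<\infty$.*

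Together, these lemmas show that for every $m\ge1$, with probability at least $1-\delta$,

$$R(f)\le\widehat R_Z(f)+\nu\sqrt{\frac2m}\left(K+\sqrt{\ln\frac1\delta}\right)\quad\text{for all }f\in\mathcal F. \tag{1}$$

This rate is faster than the one in Theorem 1. However, $\sigma$ and $\rho$ vary with $m$, so we must check that $\Gamma$ cannot become small. This third step is the only one that looks at the algorithm.

**Lemma 4** *Under Assumption 1, $\sigma\le\nu\sqrt{|\mathcal P'||\mathcal S|}$ and $\tau\rho\le\nu$. Consequently, $\gamma=\nu\sqrt{|\mathcal P||\mathcal S|}/\sigma$ satisfies $\gamma\ge1$ and $\Gamma\ge\gamma^3\sqrt{|\mathcal P|}\ge1$.*

The constant $K$ can be large when $c$ or $\eta$ is small. Since HMC+SM reads only $\tilde Z$, we can eliminate $K$, and Assumption 2 with it. This extension is not needed for Theorem 1.

**Theorem 5** *Let $\mathcal D$ satisfy Assumption 1. For every $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

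$$R(f_Z)\le\widehat R_Z(f_Z)+\nu\sqrt{\frac2m}\left(\sqrt{\pi|\mathcal{PS}|}+3\sqrt{\ln\frac3\delta}\right). \tag{2}$$

*For $\delta\le1/2$, the last term is at most $9\,\Gamma m^{-1/3}\sqrt{\ln(1/\delta)}$ whenever $m\ge(\sigma^2/|\mathcal P|)^3$, and in particular whenever $m\ge\nu^6|\mathcal S|^3$.*

The proof of (2) applies to any measurable rule that selects $f_Z\in\mathcal F$ from $\tilde Z$ alone. It therefore covers the clipped output of every algorithm $\mathrm{HMC}_{p,\ell}+\mathrm{SM}$, evaluated in the absolute loss.

## 5 Conclusion

The generalization bound for HMC+SM follows from a variance estimate for each string, a convergent series, and McDiarmid's inequality. The argument improves the rate to $m^{-1/2}$ and needs no spectral gap. It also shows that under Assumption 2 every bounded predictor generalizes once the sample is large enough. Like the original theorem, our bounds do not say when the spectral method achieves a small empirical loss.

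## A Concentration tool

**Theorem 6 (McDiarmid [12])** *Let $\Phi$ be a measurable function of at most $m$ independent random variables. Suppose that changing any one variable changes $\Phi$ by at most $b$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Phi\le\mathbb E[\Phi]+b\sqrt{\frac m2\ln\frac1\delta}.$$

## B Proof of Theorem 1

*Proof of Lemma 2.* For a measurable set $T\subseteq\Sigma^*\times\mathbb R$, let $\Delta(T)=\mathcal D(T)-\frac1m|\{i:z_i\in T\}|$. This variable has mean zero and variance at most $\mathcal D(T)/m$, so

$$\mathbb E[\Delta(T)_+]=\tfrac12\,\mathbb E|\Delta(T)|\le\tfrac12\sqrt{\mathcal D(T)/m}. \tag{3}$$

For $w,y\in[-\nu,\nu]$, we have

$$|w-y|=\int_{-\nu}^{w}\mathbf 1_{y\le s}\,ds+\int_w^{\nu}\mathbf 1_{y>s}\,ds .$$

Put $T^-_{x,s}=\{x\}\times(-\infty,s]$ and $T^+_{x,s}=\{x\}\times(s,\infty)$. Taking $w=f(x)$ gives, for every $f\in\mathcal F$,

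$$\begin{aligned}
G_W(f)&=\sum_{x\in W}\left(\int_{-\nu}^{f(x)}\Delta(T^-_{x,s})\,ds+\int_{f(x)}^{\nu}\Delta(T^+_{x,s})\,ds\right)\\
&\le\sum_{x\in W}\int_{-\nu}^{\nu}\Big(\Delta(T^-_{x,s})_++\Delta(T^+_{x,s})_+\Big)\,ds .
\end{aligned}$$

The last expression does not involve $f$, so it bounds $\Phi=\sup_{f\in\mathcal F}G_W(f)$. (The supremum is measurable, since it can be restricted to finitely supported functions with rational values.)

The probabilities of $T^-_{x,s}$ and $T^+_{x,s}$ add up to $\mathcal D_\Sigma(x)$. By (3) and $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$, the last integrand has expectation at most $\frac12\sqrt{2\mathcal D_\Sigma(x)/m}$. Integrating over $s$ and summing over $x$ yields

$$\mathbb E[\Phi]\le\nu\sqrt{2/m}\;\Lambda(W).$$

All losses lie in $[0,2\nu]$, so changing one example changes $\Phi$ by at most $2\nu/m$. Theorem 6 completes the proof. $\square$

*Proof of Lemma 3.* By the Cauchy–Schwarz inequality over the $k^t$ strings of length $t$,

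$$\sum_{|x|=t}\sqrt{\mathcal D_\Sigma(x)}\le\sqrt{k^t\,\mathbb P[|x|=t]}\le k^{t/2}\exp(-ct^{1+\eta}/2).$$

Summing over $t$ gives $\Lambda(\Sigma^*)\le K$. The series converges because the $t$th root of its $t$th term, $\sqrt k\exp(-ct^\eta/2)$, tends to zero. $\square$

*Proof of Lemma 4.* All values of $h_Z$ lie in $[-\nu,\nu]$. Otherwise, clipping them would strictly decrease the Frobenius norm without increasing any loss. Thus

$$\sigma_n(\mathbf H_\epsilon)\le\|\mathbf H_\epsilon\|_F\le\nu\sqrt{|\mathcal P'||\mathcal S|}.$$

Since $\mathcal P'\subseteq\mathcal P$, the matrix $\mathbf H_\epsilon$ is a submatrix of $\mathbf H_Z$, and so

$$\tau\sigma_n(\mathbf H_\epsilon)^2\le\tau\|\mathbf H_Z\|_F^2\le F_Z(h_Z)\le F_Z(0)\le\nu .$$

Taking expectations gives the bounds on $\sigma$ and $\rho$. Hence $\gamma\ge1$, and

$$\Gamma=\gamma^3\cdot\frac{\nu}{\tau\rho}\cdot\frac{\sqrt{|\mathcal P|}}{\pi}\ge\gamma^3\sqrt{|\mathcal P|}\ge1.\qquad\square$$

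*Proof of Theorem 1.* Lemmas 2 and 3 give (1), which applies to $f_Z\in\mathcal F$. Write $\lambda=\sqrt{\ln(1/\delta)}$. The condition on $m$ says that $\nu(K+\lambda)\le m^{1/6}\lambda$. Using Lemma 4 in the last step, we conclude that with probability at least $1-\delta$,

$$R(f_Z)-\widehat R_Z(f_Z)\le\nu\sqrt{2/m}\,(K+\lambda)\le\sqrt2\,m^{-1/3}\lambda\le\sqrt2\,\Gamma m^{-1/3}\lambda.\qquad\square$$

## C Proof of Theorem 5

*Proof.* Let $W=\mathcal{PS}$ and $\theta=\nu\sqrt{2\ln(3/\delta)/m}$. The generalization gap is $G_W(f_Z)+G_{W^c}(f_Z)$. By Cauchy–Schwarz, $\Lambda(W)\le\sqrt{\pi|W|}$. Lemma 2 therefore gives, with probability at least $1-\delta/3$,

$$G_W(f_Z)\le\nu\sqrt{2\pi|W|/m}+\theta .$$

If $\pi=1$, then $G_{W^c}(f_Z)=0$ almost surely and (2) follows. Otherwise, let $r\in[0,2\nu]$ be the expected loss of $f_Z$ on a fresh example from $\mathcal D(\cdot\mid x\notin W)$, and let $I=\{i:x_i\notin W\}$. Since $|I|=m-\tilde m$,

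$$G_{W^c}(f_Z)=r\left(\frac{\tilde m}m-\pi\right)+\frac1m\sum_{i\in I}\big(r-|f_Z(x_i)-y_i|\big).$$

Apply Theorem 6 to $\tilde m/m$ with $b=1/m$. Since $0\le r\le2\nu$, the first term is at most $\theta$ with probability at least $1-\delta/3$.

For the second term, condition on $I$ and $\tilde Z$. This fixes $f_Z$ and $r$, while the examples indexed by $I$ remain independent with law $\mathcal D(\cdot\mid x\notin W)$. The term thus has conditional mean zero. By Theorem 6 with $b=2\nu/m$, it is at most $\theta$ with probability at least $1-\delta/3$. A union bound proves (2).

For $\delta\le1/2$, we have $\sqrt2\big(1+3\sqrt{\ln(3/\delta)}\big)\le9\sqrt{\ln(1/\delta)}$. The last term of (2) is then at most $9\nu\sqrt{|\mathcal P||\mathcal S|\ln(1/\delta)/m}$. If $m\ge(\sigma^2/|\mathcal P|)^3$, Lemma 4 gives

$$\nu\sqrt{|\mathcal P||\mathcal S|}=\gamma\sigma\le\Gamma\sigma/\sqrt{|\mathcal P|}\le\Gamma m^{1/6},$$

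which proves the second claim. Finally, $\sigma^2/|\mathcal P|\le\nu^2|\mathcal S|$ by the same lemma. $\square$

## D Remarks on the sample size

These remarks are not used in the proofs above.

**The size of $K$.** The exponent $5/6$ in [2, Lemma 22] comes from taking $m$ so large that $(2\gamma)^L\le m^{1/6}$, where $L=(\ln(4m^4)/c)^{1/(1+\eta)}$. This requirement already controls $K$. Indeed, $|\mathcal P|\ge k|\mathcal P'|$, so Lemma 4 gives $\gamma\ge\sqrt k$. The terms of $K$ with $t\le L$ therefore sum to at most

$$(\lfloor L\rfloor+1)k^{L/2}\le(2\sqrt k)^L\le m^{1/6}.$$

For $t>L$, we have $\exp(-ct^{1+\eta}/2)\le m^{-2t/L}\le(2\sqrt k)^{-t}$, so the remaining terms sum to at most $1$. Thus $K\le2m^{1/6}$. Throughout this range, (1) bounds the gap by $5\nu m^{-1/3}\sqrt{\ln(1/\delta)}$ for $\delta\le1/2$.

**A threshold is necessary.** Theorem 1 cannot hold with both an absolute constant and a threshold independent of the parameters. Take $\mathcal P'=\mathcal S=\{\epsilon\}$, $n=1$, $\tau=1/\nu$, and $m$ odd. Let $x=\epsilon$ always, and let $y$ be uniform on $\{-\nu,\nu\}$. If $\bar y$ is the mean of the sample labels, then $f_Z(\epsilon)=h_Z(\epsilon)=\bar y/2$, and

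$$R(f_Z)-\widehat R_Z(f_Z)=\frac{\bar y^2}{2\nu}\ge\frac{\nu}{2m^2}.$$

Here $\sigma$ is proportional to $\nu$ and $\rho$ to $\nu^2$, so $\Gamma$ is finite and independent of $\nu$. For fixed $m$, the gap grows without bound as $\nu\to\infty$.
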